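# Generators of the neural ideal: how many relations does a neural code need?

Claude

*Autonomous unpublished manuscript*

## Abstract

The neural ideal of a combinatorial code is usually presented by its canonical form, which lists all minimal receptive field relations but need not be a minimal generating set. We ask how many polynomials are really needed. For a code on $n$ neurons that is neither empty nor complete, we compare this number $\mu$ with a local count $\lambda$, the largest number of minimal ways to change one codeword into a non-codeword. A theorem of Sathaye and Mohan Kumar yields $\lambda\le\mu<\lambda+n$ and the sharp bound $\mu\le\binom{n}{\lfloor n/2\rfloor}$. Our first main finding is that $\mu$ depends on the coefficient field. For every prime $\ell$ there are codes with $\mu=\lambda$ in characteristic $\ell$ and with $\mu-\lambda$ of order $n$ in all other characteristics. Our second is that $\lambda$ bounds the size of the canonical form, independently of the number of neurons. If a neural ideal has $r$ generators, of any degrees, then it is generated by at most $2^{r^3}$ pseudo-monomials, and its canonical form has at most $2^{2^{2r+O(\log r)}}$ elements. Examples show that these numbers can reach $2^{r^{2-o(1)}}$ and $2^{2^{r-4}}$, respectively.

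## 1 Introduction

A population of neurons uses only some of the activity patterns available to it. The missing patterns reflect relationships among receptive fields: two place fields may be disjoint, for instance, or one may be covered by several others. Curto, Itskov, Veliz-Cuba and Youngs [1] encoded these relationships in the *neural ideal* $J_{\mathcal C}$ of a code $\mathcal C$. Its *canonical form* $CF(J_{\mathcal C})$ lists the minimal relationships, and is the standard presentation of the ideal. It was already observed in [1] that this list can be redundant.

Stanley–Reisner ideals, on which the theory is modeled, have no such redundancy. The minimal non-faces of a simplicial complex give a generating set of the smallest possible size, over every field. This follows from the grading, however, and neural ideals are not graded in general.

**Question:** *How many polynomials are needed to generate a neural ideal? Can this number be read off from the code, and what does it tell us about the canonical form?*

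To our knowledge this question has not been studied. Later work has compared the canonical form with Gröbner bases [2], or has restored a grading by polarization [3] and studied the resulting homological invariants [4, 5, 6]. The polarized ideal has one minimal generator for each element of the canonical form, so it does not detect the redundancy. The closest bounds come from Boolean function theory, where the elements of the canonical form are known as prime implicates. There can be $\Omega(3^n/n)$ of them [7], and an ideal generated by $m$ *pseudo-monomials* has at most $2^m-1$ [8]. The latter bound says nothing about other generators, and we will see that it fails badly for them.

Write $\mu_k(\mathcal C)$ for the least number of generators of $J_{\mathcal C}$ over a field $k$. We compare it with a number $\lambda(\mathcal C)$ that is easily computed from the codewords. For codes that are neither empty nor complete, we prove the following.

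- **The local count is nearly right** (Theorem 3.2). We have $\lambda\le\mu_k\le\lambda+d$, where $d<n$ is the largest dimension of a Boolean interval in the code. Moreover $\mu_k\le\binom{n}{\lfloor n/2\rfloor}$, and this is attained.
- **The exact number depends on the field** (Theorem 4.1). Over every field, including the usual choice $\mathbb F_2$, the largest value of $\mu_k-\lambda$ on $n$ neurons is $\Theta(n)$. The obstruction is a Chern class of a covering space hidden in the code.
- **The local count bounds the canonical form** (Theorems 5.1 and 5.3). In the worst case, the size of the canonical form is doubly exponential in $\lambda$, and also in $\mu_k$, however many neurons there are.

The first result is a short application of the theorem of Sathaye [9] and Mohan Kumar [10]. The other two are our main contributions. Bounding the number of generators of a module by characteristic classes goes back to Swan [11], and we use Grothendieck's étale Chern classes of representations [12]. What is new is that these obstructions occur in ideals as elementary as $J_{\mathcal C}$.

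Section 2 fixes notation. Section 3 introduces the local count and works through the main example of [1]. Section 4 constructs codes from covering spaces, and Section 5 treats the canonical form. The longer proofs are collected in the Appendix.

## 2 Background & Motivation

### 2.1 Preliminaries

A *word* is an element of $\{0,1\}^n$, and a *code* $\mathcal C$ is a set of words. Unless stated otherwise, we assume $\emptyset\ne\mathcal C\ne\{0,1\}^n$. For $B\subseteq[n]$, let $c^B$ be the word obtained from $c$ by flipping the neurons in $B$.

Let $k$ be a field and $S=k[x_1,\dots,x_n]$. A *pseudo-monomial* is a product $\prod_{i\in\sigma}x_i\prod_{j\in\tau}(1-x_j)$ with $\sigma\cap\tau=\emptyset$. Let $\rho_v$ be the pseudo-monomial of degree $n$ with $\rho_v(v)=1$. The *neural ideal* is
$$J_{\mathcal C}=\langle\rho_v\mid v\notin\mathcal C\rangle\subset S.$$
The *canonical form* $CF(J_{\mathcal C})$ consists of the pseudo-monomials in $J_{\mathcal C}$ that are minimal under divisibility. In [1] the field is $\mathbb F_2$.

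A *motif* $\kappa$ assigns values $\kappa_i\in\{0,1\}$ to a set $D(\kappa)$ of neurons, and $|\kappa|=|D(\kappa)|$. The words extending $\kappa$ form an *interval* $V_\kappa$ of dimension $n-|\kappa|$. We put $\mathbf p_\kappa=\langle x_i-\kappa_i\mid i\in D(\kappa)\rangle$. We call $\kappa$ a *motif of $\mathcal C$* if $V_\kappa\subseteq\mathcal C$, and a *minimal* one if no assignment can be dropped.

### 2.2 Three ways to count relations

A pseudo-monomial $f$ is the sum of the $\rho_v$ with $f(v)=1$, and it divides each of them. This has two consequences, over any field. First, $f\in J_{\mathcal C}$ exactly when $f$ vanishes on $\mathcal C$. Second, a set of pseudo-monomials generates $J_{\mathcal C}$ exactly when the words on which they all vanish are the codewords.

**Definition.** Let $\mu_k(\mathcal C)$ be the least number of polynomials generating $J_{\mathcal C}$, and let $\pi(\mathcal C)$ be the least number of pseudo-monomials generating it.

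Thus $\pi(\mathcal C)$ is the least number of intervals whose union is the complement of $\mathcal C$. Neither $\pi$ nor the canonical form depends on $k$, and
$$\mu_k(\mathcal C)\le\pi(\mathcal C)\le|CF(J_{\mathcal C})|.$$

**Remark.** These numbers, and $\lambda$ below, are unchanged by a substitution $x_i\mapsto1-x_i$. Such substitutions can turn any codeword into the all-ones word, and a code containing that word has a convex realization in the plane [13, Lemma 2.5]. All of our extremal examples may therefore be taken to be convex receptive field codes.

## 3 How to count generators locally

### 3.1 Exits

**Definition.** An *exit* at a word $c$ is an inclusion-minimal set $B\subseteq[n]$ with $c^B\notin\mathcal C$. Let $\lambda(\mathcal C)$ be the largest number of exits at a codeword.

At a codeword, the exits are the minimal sensitive blocks of query complexity [14]. At a non-codeword the only exit is $\emptyset$, so every word has at most $\lambda(\mathcal C)$ exits. An exit at a codeword leads to one of the at most $n|\mathcal C|$ non-codewords adjacent to the code. Hence $\lambda(\mathcal C)$ can be computed in polynomial time from the list of codewords.

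We will use three immediate observations about a word $c$.

- **(E1)** If $v\notin\mathcal C$, the set of neurons on which $c$ and $v$ differ contains an exit at $c$.
- **(E2)** The restriction of $c$ to a set $D$ is a motif of $\mathcal C$ if and only if $D$ meets every exit at $c$. In particular, a minimal motif of $\mathcal C$ has size at most $\lambda(\mathcal C)$.
- **(E3)** If $f\in J_{\mathcal C}$ is a pseudo-monomial, the set of neurons whose factor in $f$ vanishes at $c$ contains an exit at $c$.

For a motif $\kappa$, let $\lambda_\kappa$ be the number of minimal sets among
$$\{i\in D(\kappa)\mid v_i\ne\kappa_i\},\qquad v\notin\mathcal C. \tag{1}$$
If $c$ extends $\kappa$, then by (E1) each minimal set is the intersection of $D(\kappa)$ with an exit at $c$. Hence $\lambda_\kappa\le\lambda(\mathcal C)$.

**Lemma 3.1.** *Let $\mathfrak p\subset S$ be a prime ideal, and let $\kappa$ be the largest motif with $\mathbf p_\kappa\subseteq\mathfrak p$. Then $(J_{\mathcal C})_{\mathfrak p}$ is radical and needs exactly $\lambda_\kappa$ generators. It is proper if and only if $\kappa$ is a motif of $\mathcal C$.*

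*Proof.* Put $t_i=x_i-\kappa_i$ for $i\in D(\kappa)$. All other linear factors of the $\rho_v$ are units in $S_{\mathfrak p}$, apart from the $-t_i$. Thus $\rho_v$ is a unit times the product of the $t_i$ over the set (1), and $(J_{\mathcal C})_{\mathfrak p}$ is extended from a square-free monomial ideal of $k[t]$. The ring $S$ is a polynomial ring over $k[t]$, and $\mathfrak p\cap k[t]=\langle t\rangle$. The extension is therefore radical, and the minimal monomials remain a minimal generating set. It is proper exactly when no set (1) is empty. ∎

In particular, $\lambda(\mathcal C)$ is the largest number of generators needed by any localization of $J_{\mathcal C}$. We also recover, over any field, the decomposition of [1]: $J_{\mathcal C}$ is the intersection of the $\mathbf p_\kappa$ over the motifs of $\mathcal C$.

### 3.2 From local to global

We use the following form of the Eisenbud–Evans bound.

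**Theorem of Sathaye and Mohan Kumar** [9, 10]. *Let $M$ be a finitely generated module over $S=k[x_1,\dots,x_n]$, with $n\ge1$, and let $\mu(M_{\mathfrak p})$ be the least number of generators of $M_{\mathfrak p}$. Then $M$ is generated by $\max_{\mathfrak p\ne0}\big(\mu(M_{\mathfrak p})+\dim S/\mathfrak p\big)$ elements.*

**Theorem 3.2.** *For every field $k$,*
$$\lambda(\mathcal C)\le\mu_k(\mathcal C)\le\max_{\kappa}\big(\lambda_\kappa+n-|\kappa|\big),$$
*where $\kappa$ ranges over the motifs of $\mathcal C$. Consequently $\mu_k(\mathcal C)\le\lambda(\mathcal C)+d$, where $d\le n-1$ is the largest dimension of an interval in $\mathcal C$. Moreover $\mu_k(\mathcal C)\le\binom{n}{\lfloor n/2\rfloor}$, and this bound is attained for every $n$.*

*Proof.* The lower bound follows from Lemma 3.1. For the upper bound, a prime containing $J_{\mathcal C}$ contributes at most $\lambda_\kappa+n-|\kappa|$ to the maximum in the cited theorem. Any other nonzero prime contributes at most $1+(n-1)=n$. A minimal motif of $\mathcal C$ has $\lambda_\kappa=|\kappa|$, so the value $n$ already occurs in the stated maximum.

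Let $b_m=\binom{m}{\lfloor m/2\rfloor}$. Sperner's theorem gives $\lambda_\kappa\le b_{|\kappa|}$. Motifs of $\mathcal C$ have $|\kappa|\ge1$, and $b_{m+1}\ge b_m+1$ for $m\ge1$. Hence $\lambda_\kappa+n-|\kappa|\le b_n$. The code of all words of weight less than $\lceil n/2\rceil$ has $b_n$ exits at the zero word. ∎

The savings over pseudo-monomials can be large. The code of all even-weight words has $\pi=2^{n-1}$, while $d=0$ and so $\mu_k=\lambda=n$.

### 3.3 An example

Consider the code on five neurons from [1, Section 4.6]. Its ideal has 19 defining generators, and its canonical form has six elements:
$$x_1x_3x_5,\quad x_2x_5,\quad x_1x_4,\quad x_2x_4,\quad x_1x_3(1-x_2),\quad x_4(1-x_3)(1-x_5).$$
The first equals $x_5\cdot x_1x_3(1-x_2)+x_1x_3\cdot x_2x_5$. None of the others can be dropped, as witnessed by the words $01001$, $10011$, $01110$, $10100$ and $00010$. Thus $\pi=5$.

The codeword $00001$ has the four exits $\{2\}$, $\{1,3\}$, $\{1,4\}$ and $\{4,5\}$, so at least four generators are needed. In fact four suffice:
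$$J_{\mathcal C}=\big\langle x_2x_5,\ x_1x_3(1-x_2),\ x_4(1-x_3)(1-x_5),\ x_4(x_1+x_2-x_1x_2)\big\rangle .$$
To see this, delete the factor $x_4$ from the last two generators and work modulo the resulting ideal. Then $(1-x_1)(1-x_2)=1$ and $x_2=-x_1(1-x_2)$. This gives $x_1x_3=x_1x_5=0$, so $x_1=x_1(1-x_3)(1-x_5)=0$ and $x_2=0$. Multiplying by $x_4$ shows that the displayed ideal contains $x_1x_4$ and $x_2x_4$.

We thus have $\mu_k=\lambda=4$ over every field. The equality $\mu_k=\lambda$ also holds for simplicial complexes and for codes with $d=0$. We show next that it fails in general.

## 4 Covering spaces and the dependence on the field

Let $\mathcal C^t$ be the code formed by $t$ independent copies of $\mathcal C$. Its ideal is the sum of $t$ copies of $J_{\mathcal C}$ in disjoint sets of variables. Each exit at a codeword lies within one copy, so $\lambda(\mathcal C^t)=t\lambda(\mathcal C)$.

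**Theorem 4.1.** *For every prime $\ell$ there is a code $\mathcal C$ such that, for all $t\ge1$ and all fields $k$,*
$$\mu_k(\mathcal C^t)=\lambda(\mathcal C^t)\ \text{ if }\operatorname{char}k=\ell,\qquad \mu_k(\mathcal C^t)\ge\lambda(\mathcal C^t)+(\ell-1)t\ \text{ otherwise.}$$

**Corollary 4.2.** *For every field $k$, the maximum of $\mu_k-\lambda$ over codes on $n$ neurons is $\Theta(n)$ as $n\to\infty$.*

*Proof.* Theorem 3.2 gives the upper bound. For the lower bound, choose $\ell\ne\operatorname{char}k$, and pad $\mathcal C^t$ with unconstrained neurons. Padding changes neither $\mu_k$ nor $\lambda$. ∎

The idea behind the theorem is that exits can be permuted as a codeword travels around a loop. Local generators then cannot be labeled consistently, and the cost of this depends on the characteristic.

### 4.1 A vector bundle from two pseudo-monomial ideals

Let $\Sigma$ be a triangulation of the lens space $S^{2\ell-1}/(\mathbb Z/\ell)$, and let $\tilde\Sigma\to\Sigma$ be its $\ell$-fold cover by the sphere. After barycentric subdivision, we may assume that $\Sigma$ is a clique complex. Let $A$ and $\tilde A$ be the vertex sets. A symbol $\tilde a$ always denotes a vertex lying over $a$.

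Take one neuron for each vertex of $\tilde\Sigma$, and put $R=k[x_{\tilde a}\mid\tilde a\in\tilde A]$. Let $I=\langle g_1,\dots,g_q\rangle$, where the $g_i$ are the following pseudo-monomials:

- $(1-x_{\tilde a})(1-x_{\tilde b})$, whenever $a$ and $b$ are distinct and not adjacent;
- $\prod_{a\in A}x_{\tilde a}$, for every choice of one vertex $\tilde a$ over each $a$.

By Lemma 3.1, $Z=\operatorname{Spec}R/I$ is reduced. Call $a\in A$ *active* at a prime $\mathfrak p$ if $1-x_{\tilde a}\notin\mathfrak p$ for some $\tilde a$ over $a$. Then $\mathfrak p\in Z$ exactly when the active vertices form a face $\phi(\mathfrak p)$ of $\Sigma$ and, for some $a$, all the variables over $a$ lie in $\mathfrak p$. The sets $O_a=\{\mathfrak p\in Z\mid a\in\phi(\mathfrak p)\}$ form an open cover of $Z$.

For $\tilde a\in\tilde A$, let $m_{\tilde a}$ be the product of all variables $x_{\tilde b}$ such that either

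- $\tilde b$ is equal or adjacent to $\tilde a$, or
- $b$ is neither equal nor adjacent to $a$.

Put $H=\langle m_{\tilde a}\mid\tilde a\in\tilde A\rangle$ and $E=H/IH$.

**Proposition 4.3.** *The module $E$ is a vector bundle of rank $\ell$ on $Z$. Over $O_a$, the $m_{\tilde a}$ with $\tilde a$ over $a$ form a basis. Over $O_a\cap O_b$, we have $m_{\tilde a}=m_{\tilde b}$ in $E$ whenever $\tilde a$ and $\tilde b$ are adjacent.*

In other words, $E$ is glued by the permutation matrices of the covering. See Section 6.1 for the proof.

**Proposition 4.4.**

*(a) If $\operatorname{char}k=\ell$, then $E$ is free.*

*(b) If $k$ is algebraically closed and $\operatorname{char}k\ne\ell$, then the total Chern class of $E$ is $1-\xi^{\ell-1}$, for a class $\xi\in H^2_{\text{ét}}(Z,\mathbb Z/\ell)$ with $\xi^{\ell-1}\ne0$ and $\xi^\ell=0$.*

See Section 6.2 for the proof.

### 4.2 Packaging the bundle as a neural ideal

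The ideal $H$ may need many generators away from $Z$, and these could mask the obstruction. To prevent this, we add relations that can absorb the unwanted generators. Introduce new neurons with variables $z$, $y_0$ and $y_{i\tilde a}$, for $1\le i\le q$ and $\tilde a\in\tilde A$. Define
$$J=y_0H+\sum_{i,\tilde a}y_{i\tilde a}\langle g_i,z\rangle,\qquad s=2q|\tilde A|.$$
This ideal is generated by pseudo-monomials, so $J=J_{\mathcal C}$ for a code $\mathcal C$ that does not depend on $k$. We regard $Z$ as a closed subscheme of the larger affine space, by setting the new variables to zero.

**Lemma 4.5.**

*(a) The restriction of the module $J_{\mathcal C^t}$ to $Z^t$ is $\bigoplus_{j=1}^t\mathrm{pr}_j^*E\oplus\mathcal O^{st}$.*

*(b) If $E$ is generated by $e$ elements, then $\mu_k(\mathcal C)\le e+s$.*

*Proof.* (a) Grade by degree in the $y$ variables. The ideal $J$ is generated in degree one, so $J/\langle y\rangle J$ is the direct sum of the coefficient ideals $H R[z]$ and $\langle g_i,z\rangle$. The first restricts to $E$. Each of the others restricts to $\mathcal O^2$, because its syzygies are generated by $(z,-g_i)$, which vanishes on $Z$. The same argument applies to $\mathcal C^t$, where each coefficient ideal is extended from one factor.

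(b) Choose $f_1,\dots,f_e\in H$ with $H=\langle f_1,\dots,f_e\rangle+IH$. Let $J'\subseteq J$ be generated by the $e+s$ polynomials
$$y_0f_j,\qquad y_{i\tilde a}\,g_i,\qquad y_{i\tilde a}\,z+y_0m_{\tilde a}.$$
The identity
$$g_i\,(y_{i\tilde a}z+y_0m_{\tilde a})-z\,(y_{i\tilde a}g_i)=y_0\,g_im_{\tilde a}$$
shows that $y_0IH\subseteq J'$. Hence $y_0H\subseteq J'$. It follows that every $y_{i\tilde a}z$ lies in $J'$, so $J'=J$. ∎

*Proof of Theorem 4.1.* By Lemmas 3.1 and 4.5(a), $\lambda(\mathcal C)\ge\ell+s$. In characteristic $\ell$, Proposition 4.4(a) and Lemma 4.5(b) give $\mu_k(\mathcal C)\le\ell+s$. Since $\lambda$ is independent of the field, $\lambda(\mathcal C)=\ell+s$. In characteristic $\ell$ we then have
$$t\lambda(\mathcal C)\le\mu_k(\mathcal C^t)\le t\mu_k(\mathcal C)=t\lambda(\mathcal C).$$

Now suppose $\operatorname{char}k\ne\ell$. Extending the field cannot increase $\mu_k$, so we may assume $k$ is algebraically closed. If $J_{\mathcal C^t}$ has $m$ generators, then $\mathcal O^m$ surjects onto the bundle in Lemma 4.5(a). The kernel is a bundle of rank $m-t\lambda(\mathcal C)$. Writing $\xi_j=\mathrm{pr}_j^*\xi$, its total Chern class is
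$$\prod_{j=1}^t\big(1-\xi_j^{\ell-1}\big)^{-1}=\prod_{j=1}^t\big(1+\xi_j^{\ell-1}\big).$$
The top term $\prod_j\xi_j^{\ell-1}$ is nonzero by the Künneth formula [15]. Chern classes vanish above the rank, so $m-t\lambda(\mathcal C)\ge(\ell-1)t$. ∎

## 5 The size of the canonical form

The error term in Theorem 3.2 involves the number of neurons. We now give bounds that involve only $\lambda$.

### 5.1 Upper bounds

**Theorem 5.1.** *Suppose $\lambda(\mathcal C)\le r$. This holds, in particular, if $J_{\mathcal C}$ is generated by $r$ polynomials over some field. Then*

*(a) $\pi(\mathcal C)\le2^{r^3}$;*

*(b) $|CF(J_{\mathcal C})|\le2^{C r^34^r}$, for an absolute constant $C$.*

The proofs are in Sections 6.3 and 6.4. Part (a), combined with [8], would give only $2^{2^{r^3}}$ in part (b). A separate argument is needed to make the top exponent linear in $r$.

The theorem can also be read as a statement about Boolean functions. The number of minimal sensitive blocks at the 1-inputs bounds both the CNF size and the number of prime implicates, regardless of the number of variables.

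### 5.2 Lower bounds

Our examples are unions of well-separated intervals.

**Lemma 5.2.** *Suppose $\mathcal C=V_{\kappa_1}\cup\dots\cup V_{\kappa_p}$, where each $|\kappa_a|\le h$ and any two of the motifs give opposite values to at least two neurons. Then $\mu_k(\mathcal C)\le h+1$ for every field $k$.*

*Proof.* No single flip leads from one $V_{\kappa_a}$ to another, so every interval in $\mathcal C$ lies in one of them. Thus $J=J_{\mathcal C}$ is the intersection of the pairwise comaximal primes $\mathbf p_{\kappa_a}$. By the Chinese remainder theorem, $J/J^2\cong\bigoplus_a\mathbf p_{\kappa_a}/\mathbf p_{\kappa_a}^2$ is generated by $h$ elements. Modulo lifts of these elements, $J$ is a finitely generated idempotent ideal, and is therefore principal. ∎

**Theorem 5.3.** *In both statements below, the bound on $\mu_k$ holds for every field $k$.*

*(a) For every $r\ge4$ there is a code with $\mu_k\le r$ and $|CF(J_{\mathcal C})|\ge2^{2^{r-4}}$.*

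*(b) For infinitely many $r$ there is a code with $\mu_k\le r$ and $\pi\ge2^{r^2/(\log r)^{O(1)}}$.*

*Proof.* (a) Take $r-3$ "address" neurons. For each of the $2^{r-4}$ addresses $\alpha$ of even weight, take two more neurons $u_\alpha$ and $w_\alpha$. A word is a codeword if its address $\alpha$ is even and $u_\alpha=w_\alpha=0$. Lemma 5.2 applies with $h=r-1$.

Choose one of the variables $u_\alpha,w_\alpha$ for each $\alpha$. The product of the chosen variables vanishes on the code. If the factor for $\alpha$ is removed, the product is nonzero at a codeword with address $\alpha$. All $2^{2^{r-4}}$ products therefore lie in the canonical form.

(b) We use Theorem 1 of Balodis, Ben-David, Göös, Jain and Kothari [16], on unambiguous DNFs. For infinitely many $h$, it provides a set $\mathcal D$ of words and a word $v\notin\mathcal D$ with two properties:

- $\mathcal D$ is a disjoint union of intervals $V_\kappa$ with $|\kappa|\le h$;
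- every interval that contains $v$ and misses $\mathcal D$ fixes at least $w=h^2/(\log h)^{O(1)}$ coordinates.

We convert width into size by the standard device of XOR substitution. Replace each coordinate $i$ by four neurons $a_i,a_i',b_i,b_i'$. Replace each $\kappa$ by all motifs on the corresponding $4|\kappa|$ neurons that satisfy $a_i=a_i'$, $b_i=b_i'$ and $a_i\oplus b_i=\kappa_i$. Any two of the resulting motifs give opposite values to at least two neurons. The union $\mathcal C$ of their intervals thus has $\mu_k\le r=4h+1$.

Restrict to the words with $a=a'$ and $b=b'$. A cover of the non-codewords by $\pi(\mathcal C)$ intervals then gives a cover of $\{(a,b)\mid a\oplus b\notin\mathcal D\}$ by at most that many intervals. Suppose one of these meets $Y=\{(a,b)\mid a\oplus b=v\}$. Its image under $\oplus$ is an interval containing $v$ and missing $\mathcal D$, so it fixes both $a_i$ and $b_i$ for at least $w$ indices $i$. It therefore contains at most a $2^{-w}$ fraction of $Y$, and $\pi(\mathcal C)\ge2^w$. ∎

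Together, the two theorems show that the largest canonical form of an $r$-generated neural ideal has size $2^{2^{\Theta(r)}}$.

Two questions remain open. We do not know the right power of $r$ in the exponent for $\pi$, which lies between 2 and 3. Nor do we know whether $\mu_k$ is bounded by a polynomial in $\lambda$. Theorem 4.1 shows only that $\mu_k$ can exceed $\lambda$ by a constant factor.

## 6 Appendix: Proofs

### 6.1 Proof of Proposition 4.3

Fix $\mathfrak p\in Z$ and let $\tau=\phi(\mathfrak p)$. The face $\tau$ has $\ell$ disjoint lifts $\tilde\tau$. Write $x_{\tilde\tau}$ for the product of the variables in a lift. All variables over inactive vertices are congruent to $1$ modulo $\mathfrak p$.

If $a\in\tau$, then every vertex of $\tau$ is equal or adjacent to $a$. Hence
$$m_{\tilde a}=x_{\tilde\tau}\cdot(\text{variables over inactive vertices}), \tag{2}$$
where $\tilde\tau$ is the lift containing $\tilde a$.

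If $a\notin\tau$, let $\tau'$ be the set of neighbors of $a$ in $\tau$. Since $\Sigma$ is a clique complex, $\tau'\cup\{a\}$ is a face. The neighbors of $\tilde a$ over $\tau'$ therefore lie in a single lift $\tilde\tau$; if $\tau'$ is empty, choose any lift. Every variable over $\tau\setminus\tau'$ divides $m_{\tilde a}$. Thus $x_{\tilde\tau}$ divides $m_{\tilde a}$.

It follows that $H_{\mathfrak p}$ is generated by the $\ell$ monomials $x_{\tilde\tau}$. They have disjoint supports. Each involves a variable in $\mathfrak p$, because all the variables over some vertex of $\tau$ lie in $\mathfrak p$. As in Lemma 3.1, they form a minimal generating set, and so give a basis for the fiber of $E$ at $\mathfrak p$. By (2), for $a\in\tau$ the class of $m_{\tilde a}$ in this fiber equals that of $x_{\tilde\tau}$.

A finitely generated module of constant fiber dimension on a reduced scheme is locally free, and its sections are determined by their values in the fibers. All three assertions follow. ∎

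### 6.2 Proof of Proposition 4.4

By Proposition 4.3, $E$ is the bundle associated to the regular representation of $G=\mathbb Z/\ell$ and to the $G$-valued cocycle of the covering, read on the open cover $\{O_a\}$.

(a) In characteristic $\ell$, the regular representation has a filtration whose quotients are trivial and one-dimensional. Thus $E$ has a filtration with quotients $\mathcal O_Z$. It splits because $Z$ is affine.

(b) Let $P$ be the set of nonempty faces of $\Sigma$, topologized so that the closed sets are the subcomplexes. The sheaf cohomology of $P$ with constant coefficients is the ordinary cohomology of $\Sigma$. For a face $\sigma$, the set $Z_\sigma=\{\mathfrak p\in Z\mid\phi(\mathfrak p)\subseteq\sigma\}$ is closed. Hence $\phi:Z\to P$ is continuous, and it induces a ring homomorphism
$$\phi^*:H^*(\Sigma,\mathbb Z/\ell)\to H^*_{\text{ét}}(Z,\mathbb Z/\ell)$$
that commutes with the Bockstein $\beta$.

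We claim that $\phi^*$ is an isomorphism. On $Z_\sigma$, the variables over $A\setminus\sigma$ equal $1$. In the remaining variables, $Z_\sigma$ is a nonempty union of linear subspaces through the origin. Scaling contracts it to a point, so by homotopy invariance [17, VI.4.20] it has the cohomology of a point. Thus $\phi^*$ is an isomorphism over every simplex. Both sides have compatible Mayer–Vietoris sequences for unions of closed subsets. The claim follows for all subcomplexes by induction on the number of faces.

Let $w\in H^1(\Sigma,\mathbb Z/\ell)$ be the class of the covering. In the lens space of dimension $2\ell-1$, we have $(\beta w)^{\ell-1}\ne0$ and $(\beta w)^\ell=0$ [18, Examples 3.41 and 3E.1].

Identify $\mathbb Z/\ell$ and $\mathbb Z/\ell^2$ with groups of roots of unity in $k$. The cocycle of the covering, which represents $\phi^*w$, then defines a line bundle $L$. Decomposing the regular representation gives $E\cong\bigoplus_{j=0}^{\ell-1}L^{\otimes j}$. The Bockstein sequence maps to the Kummer sequence, so $\xi=c_1(L)$ equals $\pm\phi^*(\beta w)$. Thus $\xi^{\ell-1}\ne0$ and $\xi^\ell=0$. By the Whitney formula [12], the total Chern class of $E$ is
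$$\prod_{j=0}^{\ell-1}(1+j\xi)=1-\xi^{\ell-1}. \qquad ∎$$

### 6.3 Proof of Theorem 5.1(a)

In this proof we allow empty and complete codes. Let $N$ be the set of non-codewords. We show by induction that if every word has at most $r$ exits, then $N$ is a union of at most $p(r)$ intervals, where
$$p(1)=1,\qquad p(r)=r\,2^{r(r-1)}\,p(r-1).$$
This suffices, since $p(r)\le2^{r^2}p(r-1)$ gives $p(r)\le2^{r^3}$.

**The case $r=1$.** Suppose $u,v\in N$ differ at $i$, and put $c=u^{\{i\}}$. The sets on which $c$ differs from $u$ and from $v$ are disjoint. By (E1) both contain the unique exit at $c$. This exit is therefore empty, and $c\in N$. So $N$ is closed under flipping any coordinate that is not constant on it, and is empty or an interval.

**The case $r\ge2$.** We may assume that some word $c$ has exactly $r$ exits $B_1,\dots,B_r$. Choose $K\subseteq[n]$, with $|K|\le r(r-1)$, containing an element of $B_i\setminus B_j$ for all $i\ne j$. The sets $\beta_j=B_j\cap K$ are then pairwise incomparable.

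Write words as pairs $(a,w)$, with $a$ the part on $K$, and let $a_0$ be the part of $c$ on $K$. Define the nonempty sets
$$N_j=\{w\mid(a_0^{\beta_j},w)\in N\}.$$
By (E1), every non-codeword differs from $a_0$ on all of some $\beta_i$. Consequently, for any $w$ and any minimal set $D$ with $w^D\in N_j$, the set $\beta_j\cup D$ is an exit at $(a_0,w)$.

Each $j$ supplies at least one such exit, and there are at most $r$ in total. So each $j$ supplies exactly one, and there are no other exits at $(a_0,w)$. By the case $r=1$, every $N_j$ is an interval.

If $(a,w)\in N$, then $(a_0,w)$ has an exit contained in $K$, and hence $w\in N_j$ for some $j$. Thus $N$ is covered by the at most $r2^{|K|}$ intervals $Q=\{a\}\times N_j$.

It remains to show that the code $\mathcal C\cap Q$, inside the cube $Q$, has at most $r-1$ exits at each word $(a,w)$. These are the exits of $\mathcal C$ at $(a,w)$ that use only free coordinates of $Q$. If $(a,w)\in N$, there is just one. Otherwise, the non-codeword $(a_0^{\beta_j},w)$ shows that $(a,w)$ has a nonempty exit contained in $K$. That exit is lost in $Q$, leaving at most $r-1$. The induction hypothesis now applies to each $N\cap Q$. ∎

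### 6.4 Proof of Theorem 5.1(b)

Call two neurons $i,j$ *twins* if, for every $f\in CF(J_{\mathcal C})$,
$$x_i\mid f\iff x_j\mid f\qquad\text{and}\qquad(1-x_i)\mid f\iff(1-x_j)\mid f.$$
We first bound the number of twin classes. We then recover elements of the canonical form from exits at randomly chosen words. Put
$$T=r2^{r-1},\qquad m=4^T+1,\qquad s=rm^3.$$

**Lemma 6.1.**

*(a) Let $B$ be an exit at $c$. There is a set $K$ with $|K|\le r-1$ and the following property. For every $L\subseteq[n]$, each word $c'$ agreeing with $c$ on $K\cup L$ has an exit $B'$ with $B'\cap L=B\cap L$.*

*(b) Fix $L\subseteq[n]$ and $\alpha\in\{0,1\}^L$. As $B$ ranges over all exits at all words extending $\alpha$, the set $B\cap L$ takes at most $T$ values.*

*Proof.* (a) Form $K$ by choosing, from each other exit at $c$, one element not in $B$. The non-codeword $c^B$ agrees with $c'$ on $K\cup(L\setminus B)$. By (E1), $c'$ has an exit $B'$ avoiding this set.

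The non-codeword $(c')^{B'}$ agrees with $c$ on $K$, and $B$ is the only exit at $c$ that avoids $K$. So $(c')^{B'}$ differs from $c$ on all of $B$. Since $c$ and $c'$ agree on $L$, this gives $B\cap L\subseteq B'$. Hence $B'\cap L=B\cap L$.

(b) By (a), each value occurs at a fraction at least $2^{-(r-1)}$ of the words extending $\alpha$. Each word has at most $r$ exits. ∎

Write $i\sim j$ if, at every word $c$ with $c_i=c_j$, each exit contains both or neither of $i$ and $j$.

**Lemma 6.2.** *Among any $s$ neurons there are two distinct ones with $i\sim j$.*

*Proof.* Suppose not. For each pair $i,j$, choose a word with $c_i=c_j$ and an exit containing exactly one of $i,j$. Let $K_{ij}$ be the corresponding set from Lemma 6.1(a).

Choose an $m$-element subset $L$ of the $s$ neurons uniformly at random. Count the pairs $\{i,j\}\subseteq L$ together with a third element of $L$ lying in $K_{ij}$. The expected count is at most
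$$\binom m2(r-1)\frac{m-2}{s-2}<1.$$
We can therefore fix $L$ with $K_{ij}\cap L\subseteq\{i,j\}$ for all pairs in $L$.

For such a pair, modify its chosen word to take the value $c_i$ on all of $L$. By Lemma 6.1(a), applied to the set $\{i,j\}$, the modified word still has an exit containing exactly one of $i,j$. Thus the elements of $L$ are pairwise separated by exits at words that are constant on $L$. By Lemma 6.1(b), these exits meet $L$ in at most $2T$ different sets. This forces $m\le2^{2T}$, a contradiction. ∎

For the next step, note that every motif of $\mathcal C$ sets some factor of each $f\in CF(J_{\mathcal C})$ to zero. Otherwise it would extend to a codeword with $f=1$.

Moreover, each linear factor $z$ of $f$ has a *private motif*: a minimal motif of $\mathcal C$ that sets $z$, and no other factor of $f$, to zero. Indeed, $f/z$ is nonzero at some codeword, and we may take any minimal motif of $\mathcal C$ that this codeword extends. By (E2), private motifs have size at most $r$.

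**Lemma 6.3.** *Let $Y$ be a set of $r+1$ neurons that are pairwise related by $\sim$. Then any two of them are twins.*

*Proof.* Suppose $i\sim j$, and let $\kappa$ be a motif of $\mathcal C$ that fixes $i$. Applying (E2) to an extension of $\kappa$ with $c_i=c_j$ gives two rules.

- If $j$ is not fixed, then moving the assignment from $i$ to $j$ gives another motif of $\mathcal C$.
- If $\kappa$ is minimal, it does not fix $j$ to the same value as $i$.

Now let $i,j\in Y$, and suppose $f\in CF(J_{\mathcal C})$ is divisible by $x_i$ but not by $x_j$. Let $\kappa$ be a private motif for $x_i$, so that $\kappa_i=0$. By the second rule, $j$ is either not fixed or fixed to $1$.

In the first case, move the assignment from $i$ to $j$. In the second, choose $h\in Y$ not fixed by $\kappa$, which is possible since $|\kappa|\le r$. Then move assignments from $i$ to $h$, from $j$ to $i$, and from $h$ to $j$. This exchanges the values of $i$ and $j$.

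In both cases we obtain a motif of $\mathcal C$ that sets no factor of $f$ to zero, a contradiction. The argument for the factors $1-x_i$ is the same, with $0$ and $1$ interchanged. ∎

*Proof of Theorem 5.1(b).* By the Erdős–Szekeres bound for Ramsey numbers, every graph on $s^r\ge\binom{r+s-1}{r}$ vertices has a clique of size $r+1$ or an independent set of size $s$. Apply this to the relation $\sim$. Lemmas 6.2 and 6.3 show that any $s^r$ neurons include a pair of twins, so there are fewer than $s^r$ twin classes.

Choose one representative from each class. An element $f$ of the canonical form is determined by its factors in the representative variables. Fix a private motif for each of these factors.

Choose $t=\lceil2^r\ln(2s^r)\rceil$ independent, uniformly random words $c_1,\dots,c_t$. Each extends a given private motif with probability at least $2^{-r}$. Call $f$ *captured* if each of its chosen private motifs is extended by some $c_a$. By the union bound, this has probability at least $1-s^re^{-t2^{-r}}\ge1/2$. We can therefore fix $c_1,\dots,c_t$ so that at least half of the canonical form is captured.

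For a captured $f$, use (E3) to choose an exit $B_a$ at each $c_a$, consisting of neurons whose factors in $f$ vanish at $c_a$. We claim that $(B_1,\dots,B_t)$ determines $f$.

Each $i\in B_a$ identifies a factor of $f$, namely whichever of $x_i$ and $1-x_i$ vanishes at $c_a$. Conversely, consider a factor of $f$ in a representative variable $x_i$, and let $c_a$ extend its private motif $\kappa$. By (E2), $B_a$ meets $D(\kappa)$. Since $\kappa$ sets no other factor of $f$ to zero, $i\in B_a$. Thus every factor in a representative variable is identified, which proves the claim.

There are at most $r$ choices for each $B_a$, so
$$|CF(J_{\mathcal C})|\le2r^t.$$
Finally, $\ln s=O(r2^r)$ gives $t=O(r^24^r)$, and the stated bound follows. ∎
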